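# THE OPTIMAL COMBINATION OF POTENTIALS AND PERTURBATIONS FOR MARKOV REWARD PROCESSES ON A SINGLE SAMPLE PATH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study on-line optimization of a Markov chain when the derivative of its transition kernel is known but the kernel is not. The chain is uniformly ergodic on a general state space and depends smoothly on a parameter of fixed dimension. Its potentials lie in a given bounded, convex, symmetric class that contains the constant 1 and the indicator of one state. No likelihood ratio or coverage condition is assumed, and computation is unrestricted. Let $\gamma_k$ be the largest scale at which the class shatters $k$ points. For strongly convex performance, and for every such class, we prove that the minimax cumulative loss over $T$ steps is

$$\max_{k\le T}\min\{\sqrt k,\;k\gamma_k^2\}$$

up to logarithmic factors. For $M$ states this equals $\sqrt{\min(M,T)}$. The bound is attained by a recursion that uses potentials on one part of the sample and finite differences on the rest. We also determine, up to logarithmic factors, the minimax error of gradient estimation for every perturbation budget between zero and this loss.

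*KeyWords:* Markov decision processes, stochastic approximation, potential, perturbation, minimax loss.

## I. INTRODUCTION

When the transition law of a Markov decision process is not available, a parameterized policy has to be improved from the path of the running system. Fang, Chen and Cao [5] gave two recursions for this purpose, and each has a drawback:

1. Randomized finite differences [15] apply on general state spaces. They converge slowly, and the perturbations degrade the system.
2. Potentials [3] yield the gradient without perturbation, using only the derivative of the transition matrix. They are estimated state by state, so the state space must be finite.

The extension of the second method to general state spaces was posed as a problem in [5]. Behind it lies a broader question: how much perturbation does a system need, and what is the least loss at which it can be optimized?

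This paper answers that question, up to logarithmic factors, for smooth, uniformly ergodic systems with strongly convex performance. Prior knowledge is described by a convex symmetric class containing the potentials, with shattering scales $\gamma_k$. Unperturbed estimates lead to the loss bound $\max_{k\le T}k\gamma_k^2$. Finite differences lead to $\sqrt T=\max_{k\le T}\sqrt k$. The optimal loss is obtained by taking the minimum of the two costs *inside* the maximum, and it can be far below both. With $M$ states and $T\ge M^2$, the three quantities are $M$, $\sqrt T$ and $\sqrt M$.

Earlier gradient methods use different information. Likelihood ratio methods [2,11] need the ratios $\nabla p_{ij}/p_{ij}$ to be known and bounded. Weak derivative estimators [7,13] work on general state spaces, but start additional paths from chosen states. With function values only, the loss $\sqrt T$ is optimal [14]. For linear quadratic control, knowing how the input acts permits polylogarithmic regret [4]. We know of no published characterization for general classes in the model of [5].

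Several ideas are borrowed. Our weights are minimax balancing weights, as in [8,9]. The division of the sample adapts the exhaustion argument behind Nikishin's factorization theorem [12]. Coverage is replaced by a measure version of Glaeser's inequality [6]. The lower bound uses moment matching [16]. Its closest precedent is [10], which treats off-policy evaluation for a finite bandit with a fixed, unknown sampling law; here the controller may perturb adaptively.

Section II contains the algorithms and theorems, Section III the proofs, and Section IV some remarks.

## II. MAIN RESULTS

Let $S$ be a separable metric space with at least two points. Put $\Theta=[-1,1]^d$ and $\Theta_0=[-\frac12,\frac12]^d$. A *system* consists of Borel transition kernels $P_\theta$ and costs (negative rewards) $f(x,\theta)$, $\theta\in\Theta$. If $\theta(t)$ is applied in state $x_t$, then $x_{t+1}$ has law $P_{\theta(t)}(x_t,\cdot)$. For a signed measure, $\|\nu\|=|\nu|(S)$.

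Let $\mathcal G$ be a convex symmetric set of Borel functions $S\to[-1,1]$ that contains $1$ and $1_{\{\alpha\}}$ for some state $\alpha$. To ensure measurability, we assume that some countable subclass is dense in $\mathcal G$ when restricted to any finite set.

Fix $L\ge d+8$. The letter $C$ denotes positive constants that depend only on $L$ and $d$, and **not on $S$ or $\mathcal G$**. We assume:

**C1)** Each $P_\theta$ has an invariant probability $\pi_\theta$, and $\|P_\theta^t(x,\cdot)-\pi_\theta\|\le Le^{-t/L}$ for all $x$ and $t$.

**C2)** For each $x$, the map $\theta\mapsto P_\theta(x,\cdot)$ is differentiable in norm. Its partial derivatives $Q^j_\theta(x,\cdot)$, and those of $f(x,\cdot)$, are bounded by $L$ and $L$-Lipschitz in $\theta$. Also $|f|\le L$.

The performance and the potential are

$$\eta(\theta)=\pi_\theta f(\cdot,\theta),\qquad g_\theta=\sum_{t\ge0}\big(P_\theta^tf(\cdot,\theta)-\eta(\theta)\big).$$

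**C3)** $g_\theta\in L\mathcal G$ for all $\theta$.

For the loss bounds we also use:

**H)** $\eta$ is $1/L$-strongly convex on $\Theta$, and its minimizer $\theta^0$ lies in $\Theta_0$.

By C1), the operator $Z_\theta=(I-P_\theta+\mathbf 1\pi_\theta)^{-1}$ has norm at most $C$, and $\pi_{\theta'}-\pi_\theta=\pi_{\theta'}(P_{\theta'}-P_\theta)Z_\theta$. Hence $\pi_\theta$, $Z_\theta$ and $g_\theta$ are Lipschitz in $\theta$, and we obtain the usual formula [3]

$$\partial_j\eta(\theta)=\pi_\theta\big(\partial_jf(\cdot,\theta)+Q_\theta^jg_\theta\big).\tag{1}$$

Thus $\nabla\eta$ has a Lipschitz constant $L'\ge1$ depending only on $L$ and $d$.

An *algorithm* knows $\mathcal G$, $L$, $f$ and the derivatives $Q^j_\theta$. It observes one path and chooses each $\theta(t)\in\Theta$ from the observations so far, possibly at random. It does not know $P_\theta$ and cannot reset the state.

Points $z_1,\dots,z_k$ are *$s$-shattered* if, for every $\sigma\in\{\pm1\}^k$, some $g\in\mathcal G$ satisfies $g(z_j)=s\sigma_j$ for all $j$. Let $\gamma_k$ be the supremum of the $s>0$ for which such points exist, or $0$ if there are none. Then $1=\gamma_1\ge\gamma_2\ge\cdots$. With $1/0=\infty$, define

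$$\Gamma_n(A)=\max_{k\le n}k\min\{\gamma_k^2,1/A\},\qquad \Lambda_n=\max_{k\le n}\min\{\sqrt k,\,k\gamma_k^2\}.$$

Every $k\le n$ satisfies $k\le\Lambda_n^2$ or $k\gamma_k^2\le\Lambda_n$, and a $k$ attaining $\Lambda_n$ satisfies both reverse inequalities. Therefore

$$1\le\Lambda_n\le\sqrt n,\qquad \Gamma_n(A)\ge\Gamma_n(\Lambda_n)=\Lambda_n\quad(0\le A\le\Lambda_n).\tag{2}$$

### 2.1 Gradient estimation with a perturbation budget

Fix $\theta\in\Theta_0$, a coordinate $j$ with unit vector $e$, an integer $n\ge3$, and $A\in[0,n]$. Put

$$c=\sqrt{\frac A{4dn}},\quad b=\lceil3L\log n\rceil,\quad \tau=\min\{1,A^{-1/2}\},\quad \Phi=\sqrt{n(\Gamma_n(A)+A)}\,\log n.$$

Note that $\Phi\ge\sqrt n$. Write $\pi=\pi_\theta$ and $Q=Q_\theta^j$. Let $D=(P_{\theta+ce}-P_{\theta-ce})/(2c)$, with $D=Q$ if $c=0$. The kernel $D$ is known, since it is an average of derivatives. Its Jordan parts $D^\pm$ have equal mass, and they define probability kernels

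$$K^\pm(x,\cdot)=D^\pm(x,\cdot)/L+\big(1-D^+(x,S)/L\big)\delta_x .$$

**Trials.** We perform $n$ consecutive trials. Trial $i$ runs the chain for $b$ steps under $\theta$ and reaches a state $X_i$. Independently, it draws a fair sign $\Delta_i$ and a uniform type in $\{1,2,3\}$.

- For types 1 and 2, apply $\theta+c\Delta_ie$ for one step and call the new state $U_i$. Return to $\theta$, and let $G_i$ be the sum of the next $b$ costs, starting with the cost at $U_i$.
- For type 3, draw a fictitious state $U_i$ from $K^{\Delta_i}(X_i,\cdot)$, without moving the system. Put $G_i=0$.

Let $B_1,B_2,B_3$ be the sets of trials of each type. Define

$$[g]=\Big(n\sum_{i\in B_1}g(U_i)^2\Big)^{1/2},\qquad I(g,s)=\{i\le n:|g(U_i)|>s\}.$$

**Division of the sample.** Let $C_1$ be the constant of Lemma 1 below, and start from $H=\emptyset$. As long as some $g\in\mathcal G$ and $s\in[\tau,1]$ satisfy

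$$s\,|I(g,s)\setminus H|>6C_1([g]+\Phi),\tag{3}$$

add $I(g,s)$ to $H$. The pair is selected by a fixed measurable rule, so $H$ depends only on $(U_i)$ and $B_1$. If $A\le1$, then $H=\emptyset$.

**Weights.** Put

$$w_i=6L\Delta_i1_{\{i\in B_3\}},\qquad w_i'=(3/c)\Delta_i1_{\{i\in B_2\}},\qquad V=42LC_1\log n.$$

The weights $w_i'$ are needed only if $A>1$. In the Euclidean ball of radius $V\sqrt n$, choose $(v_i)_{i\in B_1}$ to minimize

$$\sup_{g\in\mathcal G}\Big|\sum_{i\in B_1}v_ig(U_i)-\sum_{i\notin H}w_ig(U_i)\Big|.\tag{4}$$

The estimate of $\partial_j\eta(\theta)$ is

$$y^j=\frac1n\Big(\sum_{i\le n}\partial_jf(X_i,\theta)+\sum_{i\in B_1}v_iG_i+\sum_{i\in H}w_i'G_i\Big),\tag{5}$$

truncated to $[-L-L^2,L+L^2]$. The second sum is a potential estimate for the part outside $H$. The third is a finite difference confined to $H$. Treating the coordinates in turn gives a vector $y(\theta,n,A)$.

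Now consider all algorithms that are given $\theta\in\Theta_0$ and always satisfy $\sum_{t<T}|\theta(t)-\theta|^2\le A$. Let $\mathcal E_T(A)$ be their minimax mean square error for $\nabla\eta(\theta)$ after $T$ steps. The worst case is taken over $\theta$, initial states, and systems satisfying C1)–C3).

**Theorem 1.** *For $T\ge3$ and $0\le A\le\Lambda_T$,*

$$\frac{\Gamma_T(A)}{C\,T\log^7T}\le\mathcal E_T(A)\le\frac{C\,\Gamma_T(A)\log^7T}{T}.$$

*The upper bound is achieved by (5).*

Thus a budget $A$ has the effect of capping the shattering scales at $A^{-1/2}$. The case $A=0$ determines, under C1)–C3), how well the gradient can be estimated from an unperturbed path on a general state space.

### 2.2 The combined recursive method

Put $a=1/(LL'^2)$, $\beta=1/(2L^2L'^2)$ and $n_l=\lceil3(1+\beta)^l\rceil$. Starting from $\theta_0=0$, define

$$\theta_{l+1}=\operatorname{proj}_{\Theta_0}(\theta_l-ay_l),\qquad y_l=y(\theta_l,n_l,\Lambda_{n_l}).\tag{6}$$

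The stages follow one another on the same path. The *loss* of an algorithm charges every applied parameter, including the perturbed ones:

$$R_T=E\sum_{t<T}\big(\eta(\theta(t))-\eta(\theta^0)\big).$$

**Theorem 2.** *(i) Under C1)–C3), the distance from $\theta_l$ to the stationary set*

$$J=\{\theta\in\Theta_0:\theta=\operatorname{proj}_{\Theta_0}(\theta-a\nabla\eta(\theta))\}$$

*tends to zero almost surely.*

*(ii) Under C1)–C3) and H), algorithm (6) satisfies, for all $T\ge3$,*

$$E|\theta(T)-\theta^0|^2\le C\Lambda_T\frac{\log^7T}{T},\qquad R_T\le C\Lambda_T\log^8T.$$

*(iii) For every algorithm and every $T\ge3$, there are a system satisfying C1)–C3) and H) and an initial state for which*

$$R_T\ge\frac{\Lambda_T}{C\log^7T}.$$

**Remark 1.** The table gives orders of magnitude. In the second row, an isolated state $\alpha$ is adjoined.

| Class $\mathcal G$ | $\gamma_k$ | $\Gamma_T(0)$ | $\Lambda_T$ |
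|---|---|---|---|
| All functions on $M\le T$ states | $1_{\{k\le M\}}$ | $M$ | $\sqrt M$ |
| 1-Lipschitz on each of $M$ unit intervals, $T\ge M^{4/3}$ | $\min(1,M/k)$ | $M$ | $M^{2/3}$ |
| Polynomially decaying scales | $k^{-p}$ | $T^{(1-2p)_+}$ | $T^{\min\{1/2,(1-2p)_+\}}$ |
| All Borel functions on an infinite space | $1$ | $T$ | $\sqrt T$ |

In the first and last rows, C3) follows from C1) and C2) after enlarging $L$. If $\mathcal G$ lies in the span of $M$ functions on any state space, then $\Lambda_T\le\sqrt M$.

## III. PROOFS

We prove four lemmas first. By C1), the joint law of the $n$ trials is within $Ln^{-2}$, in total variation, of the law of independent trials with $X_i\sim\pi$. Since (5) is truncated, passing to independent trials changes its mean square error by at most $Cn^{-2}$. We do so in the proofs of Lemmas 1–3.

Let $\kappa_i=P(i\in B_1\mid U_i)$ and $\kappa(I)=\sum_{i\in I}\kappa_i$. Types 1 and 2 give the same law to $U_i$, so $P(i\in B_2\mid U_i)=\kappa_i\le\frac12$.

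We use the following covering bound from [1]. Let $F\subset[-1,1]^n$, $n\ge3$ and $1/(8n)\le s\le1$. Then $F$ has an $s$-net in the maximum norm of cardinality at most

$$\exp\{C(1+\operatorname{fat}(s/4))\log^2n\}.$$

Here $\operatorname{fat}(s)$ is the largest number of coordinates on which $F$ realizes all sign patterns with margin $s$ around some fixed levels.

For a convex symmetric set, such coordinates are $s$-shattered in our sense. Indeed, half-differences of the vectors for opposite patterns remove the levels. By separation, the convex hull of these half-differences contains the cube $[-s,s]^k$.

**Lemma 1.** *There is $C_1\ge1$, depending only on $L$ and $d$, such that with probability at least $1-C/n$, all $g\in\mathcal G$ and $s\in[1/n,\tau]$ satisfy*

$$ns^2\kappa(I(g,s))\le C_1^2([g]+\Phi)^2,\qquad s|I(g,s)|\le C_1([g]+\Phi).\tag{7}$$

**Proof.** Condition on $(U_i)$. The events $\{i\in B_1\}$ are then independent, with probabilities $\kappa_i$.

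Let $s\in[1/(2n),\tau]$ be a power of 2. If $k\le n$ points are $s/16$-shattered, then $ks^2\le256\,\Gamma_n(A)$, because $s^2\le1/A$. This applies to $k=1$ in particular. Hence the restriction of $\mathcal G$ to $(U_i)$ has an $s/4$-net of log-cardinality at most $Cs^{-2}\Gamma_n(A)\log^2n$.

For a net point $g'$, put $I'=\{i:|g_i'|>3s/4\}$. Chernoff's inequality gives

$$P\{|I'\cap B_1|<\kappa(I')/2\}\le e^{-\kappa(I')/8}.$$

By a union bound, with probability at least $1-1/n$, all these $s$ and $g'$ satisfy

$$\kappa(I')\le2|I'\cap B_1|+Cs^{-2}\Gamma_n(A)\log^2n .$$

If $g'$ approximates $g$, then $I(g,s)\subset I'\subset I(g,s/2)$. Moreover, $|I(g,s/2)\cap B_1|\le4[g]^2/(ns^2)$. This proves the first inequality for powers of 2, and rounding $s$ down proves it in general.

For the second inequality we use the positivity of the kernels. If $0<h\le\frac12$, the measures $P_{\theta\pm he}(x,\cdot)$ are nonnegative and differ from $(P_\theta\pm hQ)(x,\cdot)$ by at most $Lh^2/2$ in norm. Applying this on the two Hahn sets of $Q(x,\cdot)$ gives, for every Borel set $E$,

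$$h|Q|(x,E)\le P_\theta(x,E)+Lh^2 .$$

Integrate against $\pi$ and take $h=\sqrt{\pi(E)}/2$, or let $h\to0$ if $\pi(E)=0$. We obtain $\pi|Q|(E)\le C\sqrt{\pi(E)}$.

Let $\mu=\frac12\pi(P_{\theta+ce}+P_{\theta-ce})$. The law of $U_i$ is $\bar\mu=\frac23\mu+\frac16\pi(K^++K^-)$. Since $\|\mu-\pi\|\le Lc^2$ and $\|(D-Q)(x,\cdot)\|\le Lc$, it follows that

$$\bar\mu(E)\le C\big(\sqrt{\mu(E)}+c\big).$$

Now $\kappa_i=\frac13(d\mu/d\bar\mu)(U_i)$. The set $E$ on which this function is at most $x$ has $\mu(E)\le3x\bar\mu(E)$. Therefore $P(\kappa_i\le x)\le C(x+c)$. By Chernoff's inequality, outside an event of probability $ne^{-\sqrt n/3}\le C/n$,

$$\#\{i:\kappa_i\le x\}\le Cn(x+c)\quad\text{for } x=\sqrt{m/n},\ m=1,\dots,n.$$

For any index set $I$, choose $m=\max\{1,\lceil\kappa(I)\rceil\}$. Then

$$|I|\le\kappa(I)/x+Cn(x+c)\le C\sqrt{n(\kappa(I)+1+A)}.$$

Since $s^2(1+A)\le2$ and $\Phi\ge\sqrt n$, the second inequality in (7) follows from the first. ■

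**Lemma 2.** *If (7) holds, then*

$$\kappa(H)\le\frac{8C_1^2\Phi^2}{n\tau^2},$$

*and the minimum of (4) is at most $V\Phi$.*

**Proof.** Let $(g_l,s_l)$ be the pair selected at the $l$th use of (3), and let $I_l$ be the set of newly added indices. Put $\lambda_l=\tau/s_l\le1$. Then

$$\lambda_l([g_l]+\Phi)<\frac{\tau|I_l|}{6C_1},\qquad I_l\subset I(\lambda_lg_l,\tau).\tag{8}$$

Applying (7) to $\lambda_lg_l$ gives $\tau|I_l|\le\tau|I_l|/6+C_1\Phi$. Thus $\tau|I_l|\le\frac65C_1\Phi$.

We show by induction that $h_m=\tau\sum_{l\le m}|I_l|$ is at most $3C_1\Phi$. If this holds for $m-1$, then $h_m\le6C_1\Phi$, and (8) gives $\sum_{l\le m}\lambda_l\le1$. For independent fair signs $\xi_l$, we therefore have

$$\tilde g=\sum_{l\le m}\xi_l\lambda_lg_l\in\mathcal G,\qquad [\tilde g]\le\frac{h_m}{6C_1}\le\Phi.$$

Let $i\in I_l$. Whatever the other signs are, at least one value of $\xi_l$ gives $|\tilde g(U_i)|>\tau$. So each index added so far belongs to $I(\tilde g,\tau)$ with probability at least $\frac12$.

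Averaging the second inequality of (7) over the signs gives $h_m/2\le h_m/6+C_1\Phi$, which completes the induction. Averaging the first inequality at the final step gives $n\tau^2\kappa(H)/2\le4C_1^2\Phi^2$, which is the first assertion.

When the selection stops, $s|I(g,s)\setminus H|\le6C_1([g]+\Phi)$ for all $g\in\mathcal G$ and $s\in[\tau,1]$. By (7), the same holds for $s\in[1/n,\tau]$. Hence

$$\sum_{i\notin H}|g(U_i)|=\int_0^1|I(g,s)\setminus H|\,ds\le7C_1([g]+\Phi)\log n.$$

By the symmetry of $\mathcal G$ and the finite-dimensional minimax theorem, the minimum of (4) equals

$$\sup_{g\in\mathcal G}\Big\{\sum_{i\notin H}w_ig(U_i)-V[g]\Big\}.$$

Since $|w_i|\le6L$, this is at most $V\Phi$. ■

**Lemma 3.** *Under C1)–C3), for every initial state,*

$$E|y(\theta,n,A)-\nabla\eta(\theta)|^2\le C\,\frac{\Gamma_n(A)+A}{n}\log^6n.$$

**Proof.** It suffices to treat one coordinate. Truncation cannot increase the error, and it limits the contribution of the event where (7) fails to $C/n$. The average of $\partial_jf(X_i,\theta)$ has mean $\pi\partial_jf$ and variance at most $C/n$.

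For types 1 and 2, the mean of $G_i$ given $U_i$, the sign and the type is $\bar g(U_i)$, where

$$\bar g=g_\theta+b\eta(\theta)-P_\theta^bg_\theta.$$

Here $g_\theta+b\eta(\theta)\in L(1+b)\mathcal G$ and $|P_\theta^bg_\theta|\le Cn^{-3}$. Since $D$ annihilates constants,

$$|\pi D\bar g-\pi Qg_\theta|\le C(c+n^{-3}).\tag{9}$$

The construction of the trials gives, for every bounded Borel function $\phi$,

$$E[w_i\phi(U_i)]=\pi D\phi=E[w_i'\phi(U_i)],\tag{10}$$

where the second equality is for $c>0$. The last two sums in (5), minus $n\pi D\bar g$, equal $S_1+S_2+S_3+S_4$, with

$$S_1=\sum_{i\le n}\big(w_i\bar g(U_i)-\pi D\bar g\big),\qquad S_2=\sum_{i\in B_1}v_i\big(G_i-\bar g(U_i)\big),$$

$$S_3=\sum_{i\in B_1}v_i\bar g(U_i)-\sum_{i\notin H}w_i\bar g(U_i),\qquad S_4=\sum_{i\in H}\big(w_i'G_i-w_i\bar g(U_i)\big).$$

By (10), $ES_1^2\le Cb^2n$. Given all the $U_i$, signs and types, the weights $v_i$ are fixed and the terms of $S_2$ are independent and centered. Thus $ES_2^2\le Cb^2V^2n$. When (7) holds, Lemma 2 gives $|S_3|\le CbV\Phi$.

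The sum $S_4$ vanishes unless $A>1$, in which case $n\tau^2c^2=1/(4d)$. Let $\mathcal F$ be generated by $(U_i)$ and $B_1$. Both $H$ and the event (7) are $\mathcal F$-measurable. By (10), $E(w_i'-w_i\mid U_i)=0$, and both weights vanish on $B_1$. So the terms of $S_4$ are independent and centered given $\mathcal F$. Also $P(i\in B_2\mid\mathcal F)\le2\kappa_i$. When (7) holds, Lemma 2 therefore gives

$$E(S_4^2\mid\mathcal F)\le Cb^2\big(\kappa(H)/c^2+n\big)\le Cb^2\Phi^2.$$

Together with (1), (9) and $c^2\le A/n$, these bounds show that the mean square error is at most $Cb^2V^2\Phi^2/n^2$. This is the assertion. ■

**Systems for the lower bounds.** Let $k\le T$ be even, and let $z_1,\dots,z_k\ne\alpha$ be $\epsilon$-shattered. Put

$$r=\lceil\log k\rceil+7,\qquad q=\frac1{2r^2},\qquad\rho=\sqrt{k/T}.$$

Write $\vartheta$ for the first coordinate of $\theta$. The unknown quantities are $p_j\in\{q,4q,\dots,r^2q\}$ and $\sigma_j\in\{\pm1\}$, for $j\le k$. Choose $u\in\frac12\mathcal G$ with $u(z_j)=\epsilon\sigma_j/2$, and define

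$$P_\theta(\alpha,\{z_j\})=\frac{\rho^2p_j+q\big((-1)^j\rho\vartheta+\vartheta^2\big)}{2k},\qquad P_\theta(x,\{\alpha\})=\frac1{2+u(x)}\quad(x\ne\alpha).$$

With the remaining probability the chain stays where it is. Take $x_0=\alpha$ and $f(x,\theta)=|\theta|^2/2+1_{\{x\ne\alpha\}}$. Neither $f$ nor the derivatives of $P_\theta$ depend on the unknown quantities.

The displayed probabilities are positive, and every state moves to $\alpha$ with probability at least $2/5$. Conditions C1) and C2) follow directly. A stay at $z_j$ has a geometric length, with law $F_{\sigma_j}$ of mean $2+\epsilon\sigma_j/2$. By the renewal formula,

$$\eta(\theta)=\frac{|\theta|^2}2+\frac{m(\vartheta)}{1+m(\vartheta)},\qquad m(\vartheta)=\sum_jP_\theta(\alpha,\{z_j\})\Big(2+\frac{\epsilon\sigma_j}2\Big).$$

Here $0\le m\le2$ and $|m'|,|m''|\le3q$. Since $k$ is even,

$$\delta:=m'(0)=\frac{q\rho\epsilon}{4k}\sum_j(-1)^j\sigma_j .$$

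It follows that $\frac12\le\partial_1^2\eta\le\frac32$. Both $\partial_1\eta(0)$ and $-\vartheta^0$ have the sign of $\delta$, where $\vartheta^0$ is the first coordinate of $\theta^0$, and

$$|\partial_1\eta(0)|\ge|\delta|/9,\qquad|\delta|/14\le|\vartheta^0|\le2|\delta|.\tag{11}$$

So H) holds. The Poisson equation gives

$$g_\theta=g_\theta(\alpha)+\frac{(2+u)1_{\{x\ne\alpha\}}}{1+m}.$$

This lies in $8\mathcal G$, because $\mathcal G$ contains $1$ and $1_{\{\alpha\}}$. So C3) holds.

We next define priors. The Lagrange weights

$$\omega_i=\prod_{l\le r,\ l\ne i}\frac{l^2}{l^2-i^2}=\frac{2(-1)^{i-1}(r!)^2}{(r-i)!\,(r+i)!}$$

satisfy $|\omega_i|\le2$, and

$$\sum_{i=1}^r\omega_i\Pi(i^2q)=\Pi(0)\quad\text{for every polynomial }\Pi\text{ of degree less than }r.\tag{12}$$

Under $\mathbb P_\zeta$, $\zeta\in\{0,1,-1\}$, let the pairs $(p_j,\sigma_j)$ be independent, with $p_j$ uniform and

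$$E(\sigma_j\mid p_j=i^2q)=\zeta(-1)^j\omega_i/4.$$

Then $(-1)^j\sigma_j$ has mean $\zeta/(4r)$. By Chebyshev's inequality, there is an absolute constant $k_0\ge4$ such that, for $k\ge k_0$ and $\zeta=\pm1$,

$$\mathbb P_\zeta\{\zeta\delta\ge\bar\delta\}\ge0.9,\qquad\bar\delta=\frac{\rho\epsilon}{64r^3}.\tag{13}$$

**Lemma 4.** *Suppose that an algorithm always satisfies $\sum_{t<T}\vartheta(t)^2\le A$, where $A\le k$ and $r\epsilon^2A\le10^{-3}$. Then the probabilities under $\mathbb P_1$ and $\mathbb P_{-1}$ of any event that it observes by time $T$ differ by at most $0.12$.*

**Proof.** We give the algorithm additional information. At a time $t<T$ with $x_t=\alpha$, write $\vartheta=\vartheta(t)$. With probability $\nu_t=(\rho^2+\vartheta^2)/2$, draw a uniform index $j$ and reveal it. Declare the draw a success with probability

$$\varphi_t(p_j)=\frac{\rho^2p_j+qe_t}{\rho^2+\vartheta^2},\qquad e_t=(-1)^j\rho\vartheta+\vartheta^2 .$$

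On success, move to $z_j$ and reveal the whole holding time $h_t$. In all other cases stay at $\alpha$. This produces the required chain.

Fix the record, including the algorithm's own random choices. Let $\Pi_j(p)$ be the product of $\varphi_t(p)$ over the successful draws of $j$ and of $1-\varphi_t(p)$ over its failed draws. It is a polynomial whose degree is at most the number $N_j$ of draws of $j$. Let $T_j$ be the set of successful times. The likelihood of the record is

$$\prod_j\Big(\Pi_j(p_j)\prod_{t\in T_j}F_{\sigma_j}(h_t)\Big)$$

times a factor free of the unknown quantities. After averaging over the prior, its likelihood ratio under $\mathbb P_\zeta$ relative to $\mathbb P_0$ is $\prod_j(1+\zeta Y_j)$, where

$$Y_j=(-1)^j\,\frac{\sum_i\omega_i\Pi_j(i^2q)}{4\sum_i\Pi_j(i^2q)}\,\tanh\Big(\frac12\sum_{t\in T_j}\log\frac{F_1(h_t)}{F_{-1}(h_t)}\Big).$$

We have $|Y_j|\le\frac12$. Also $E_0Y_j=0$, since $1+Y_j$ is the likelihood ratio obtained by changing the prior of the $j$th pair alone. The inequality $-\log(1+y)\le-y+y^2$ for $|y|\le\frac12$ now shows that the laws of the record satisfy

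$$\mathrm{KL}(\mathbb P_0\|\mathbb P_{\pm1})\le\sum_jE_0Y_j^2.\tag{14}$$

The conditional probabilities of drawing a given $j$ sum to at most $(T\rho^2+A)/(2k)\le1$. Hence $E_0\exp(N_j)\le\exp(\mathrm e-1)$. The indices with $N_j\ge r$ therefore contribute at most $\frac k4\exp(\mathrm e-1-r)<0.002$ to (14).

Suppose that $N_j<r$. By (12), the fraction in $Y_j$ has modulus at most $|\Pi_j(0)|/(4\Pi_j(q))$. In the ratio $|\Pi_j(0)|/\Pi_j(q)$, each failure contributes a factor at most $1+2q$, and $(1+2q)^r\le2$. Each success contributes

$$\chi_t=\frac{|e_t|}{\rho^2+e_t}.$$

Since $e_t\ge-\rho^2/4$, we have $\chi_t\le1$. Since $\rho^2+e_t\ge\nu_t$ and $e_t^2\le4\nu_t\vartheta(t)^2$, we also have $\nu_t\chi_t^2\le4\vartheta(t)^2$.

Differentiating the geometric law in its mean gives $|\log(F_1(h)/F_{-1}(h))|\le\frac43\epsilon h$. Consequently

$$|Y_j|\le\frac\epsilon3\sum_{t\in T_j}\chi_th_t,\qquad Y_j^2\le\frac{r\epsilon^2}9\sum_{t\in T_j}\chi_t^2h_t^2 .$$

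A draw occurs with conditional probability $\nu_t$, and both holding time laws have second moment at most 10. The indices with $N_j<r$ thus contribute at most $\frac{40}9r\epsilon^2A<0.005$.

So (14) is at most $0.007$. By Pinsker's inequality, each of $\mathbb P_{\pm1}$ differs from $\mathbb P_0$ by at most $0.06$ on any event of the record. ■

For bounded $k$ we use a simpler family, the *Bernoulli systems*. Fix $z\ne\alpha$ and an unknown $p\in[\frac14,\frac12]$. Every state moves to $\alpha$ with probability $p$ and to $z$ otherwise, and $f=|\theta|^2/2-\vartheta1_{\{\alpha\}}$. These systems satisfy C1)–C3) and H), with $\vartheta^0=-\partial_1\eta(0)=p$.

**Proof of Theorem 1.** For the upper bound, take the largest $n$ with $dn(2b+1)\le T$. If $T$ exceeds a constant, then $n\ge T/(C\log T)$ and $n\ge\max\{3,A\}$. The estimate $y(\theta,n,A)$ uses a budget of at most $dnc^2\le A$. By (2), $\Gamma_n(A)+A\le2\Gamma_T(A)$, so Lemma 3 gives the bound. For bounded $T$ the estimate $0$ suffices.

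For the lower bound, take the nominal parameter $\theta=0$, and let $k^*$ attain $\Gamma_T(A)$. If $k^*<k_0+2$, then $\Gamma_T(A)\le C$. The classical lower bound $1/(CT)$ for estimating a Bernoulli mean then applies.

Otherwise let $k$ be the even number in $\{k^*-2,k^*-1\}$, and put

$$\epsilon^2=\frac{\min\{\gamma_{k^*}^2,1/A\}}{1000\,r}.$$

There are $k$ points other than $\alpha$ that are $\epsilon$-shattered. By (2), $A^2\le k^*$, so $A\le k$ and Lemma 4 applies. For one of the priors $\zeta=\pm1$, the estimate of $\partial_1\eta(0)$ fails to have sign $\zeta$ with probability at least $0.44$. By (11) and (13), its error is at least $\bar\delta/9$ with probability at least $0.34$. Finally,

$$\bar\delta^2\ge\frac{\Gamma_T(A)}{CTr^7},\qquad r\le C\log T.\qquad■$$

**Proof of Theorem 2.** Put $\varepsilon_l=y_l-\nabla\eta(\theta_l)$. Apply Lemma 3 conditionally on the past, and use (2). This gives

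$$E|\varepsilon_l|^2\le Cd_l^2,\qquad d_l^2=\Lambda_{n_l}\frac{\log^6n_l}{n_l}.\tag{15}$$

(i) Since $\Lambda_n\le\sqrt n$, we have $\sum_l|\varepsilon_l|^2<\infty$ almost surely. The projection in (6) satisfies

$$\langle y_l,\theta_{l+1}-\theta_l\rangle\le-|\theta_{l+1}-\theta_l|^2/a.$$

As $a\le1/L'$, it follows that

$$\eta(\theta_{l+1})\le\eta(\theta_l)-\frac{|\theta_{l+1}-\theta_l|^2}{4a}+a|\varepsilon_l|^2 .$$

Because $\eta$ is bounded, $\theta_{l+1}-\theta_l\to0$. Passing to the limit in (6) shows that every limit point lies in $J$. Compactness of $\Theta_0$ completes the argument.

(ii) By H), $\nabla\eta(\theta^0)=0$ and

$$|\theta-a\nabla\eta(\theta)-\theta^0|^2\le(1-2a/L+a^2L'^2)|\theta-\theta^0|^2\le(1-\beta)^2|\theta-\theta^0|^2.$$

By (15) and Minkowski's inequality,

$$\big(E|\theta_l-\theta^0|^2\big)^{1/2}\le C\sum_{i\le l}(1-\beta)^{l-i}d_i\le Cd_l,$$

where we used $d_i\le C(1+\beta)^{(l-i)/2}d_l$. The perturbations in stage $l$ also have size at most $d_l$.

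If time $T$ falls in stage $l$, then $n_l\le CT$ and $T\le Cn_l\log n_l$. For every positive integer $N$ we have $\Lambda_{NT}\le N\Lambda_T$, as is seen by replacing $k$ with $\lceil k/N\rceil$. Hence $d_l^2\le C\Lambda_T\log^7T/T$, which gives the first bound. The second follows by summation, since $\eta(\theta)-\eta(\theta^0)\le L'|\theta-\theta^0|^2/2$.

(iii) Let $k^*$ attain $\Lambda_T$. If $k^*<k_0+2$, then $\Lambda_T\le C$. The first parameter is chosen without information, so the first step already costs $1/C$ on some Bernoulli system.

Otherwise choose $k$ as in the proof of Theorem 1. Use the construction with horizon $k$, so that $\rho=1$, and with

$$A=\sqrt k,\qquad\epsilon^2=\frac{\min\{\gamma_{k^*}^2,k^{-1/2}\}}{1000\,r}.$$

Let $R$ be the largest value of $R_k$ over these systems. Since $R_T\ge R_k$, it suffices to bound $R$ from below. If $R\ge\sqrt k/200$, we are done, so assume the contrary. Strong convexity and (11) give, on each of these systems,

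$$E\sum_{t<k}(\vartheta(t)-\vartheta^0)^2\le4R,\qquad E\sum_{t<k}\vartheta(t)^2\le8R+2k\epsilon^2\le0.05A.\tag{16}$$

Modify the algorithm so that it applies $\theta=0$ from the first time at which it would exceed the budget $A$. By (16), this changes its behavior with probability at most $0.05$ under each prior. Lemma 4 applies to the modified algorithm. For the original algorithm, the probabilities of any observed event under $\mathbb P_1$ and $\mathbb P_{-1}$ therefore differ by at most $0.22$.

For one value of $\zeta$, the average $k^{-1}\sum_{t<k}\vartheta(t)$ then fails to have sign $-\zeta$ with probability at least $0.39$. By (11) and (13), it differs from $\vartheta^0$ by at least $\bar\delta/14$ with probability at least $0.29$. Jensen's inequality and (16) yield

$$4R\ge0.29\,k\Big(\frac{\bar\delta}{14}\Big)^2\ge\frac{\Lambda_T}{Cr^7}.$$

Since $r\le C\log T$, the proof is complete. ■

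## IV. CONCLUDING REMARKS

Under C1)–C3) and H), the shattering scales of the class of potentials determine the least loss of single sample path optimization, up to logarithmic factors. An optimal method estimates potentials wherever the observed states can balance the derivative of the kernel. It uses finite differences on the remaining set. That set is rarely visited, so the differences have small variance there.

The results are minimax statements, and the difficult systems may depend on the horizon. We have not optimized the logarithmic factors or the dependence on $L$ and $d$. We make no claim about the time or memory needed for (3) and (4).

Two directions remain open. One is to replace uniform ergodicity, which is stronger than the Harris recurrence assumed in [5], by drift conditions that cover queues with unbounded buffers. The other is to treat deterministic controls for which the kernel is not differentiable in total variation.
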